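# Nearly Instance-Optimal Skylines on Distributed Data in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study skyline computation in the coordinator model. Each of $s$ sites holds points of the grid $[M]^d$, and a coordinator must report the skyline points together with the sites that hold them. Let $N=sM^d$.

Earlier work trades rounds against worst-case communication. We show that few rounds suffice to nearly match any zero-error protocol on every single input. For every such protocol, however many rounds it uses, there is a zero-error randomized protocol with $O(\log N)$ rounds that sends $O((B+s)\log^2N)$ bits in expectation on each input where the original sends $B$ bits. With $r$ rounds, the factor $\log^2N$ becomes $rN^{12/r}\log N$. This transformation places no bound on local computation.

We also give an explicit algorithm that runs in time polynomial in $N$. It uses $O(\log N)$ rounds and $O((\kappa+s)\log^4N)$ expected bits, where $\kappa$ sums over the sites the least number of skyline points that dominate the site's data. For every input without empty sites, even bounded-error protocols need $\kappa/\mathrm{polylog}\,N$ bits on some sub-instance with at most $\kappa$ points. Finally, polylogarithmic overhead requires $\Omega(\log N/\log\log N)$ rounds, already for two sites in the plane.

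## 1. Introduction

The skyline of a point set consists of the points that are dominated by no other point. It has been studied as the maxima problem in computational geometry [14] and as a query operator in databases [5]. When the points are stored on many servers, the cost of a skyline query is governed by the number of bits that cross the network and by the number of rounds.

The communication needed depends heavily on the input. Suppose that one server holds all $k$ skyline points, and that each of the other $s-1$ servers holds many mutually incomparable points, all lying below a single skyline point. Shipping the local skylines moves the whole dataset. Broadcasting the global skyline moves about $sk$ points. Yet moving $k+s-1$ well-chosen points would settle the query. Nobody knows at the start which points these are, and discovering them one after another may take very many rounds. This leads to the question of this paper.

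> *Can an algorithm use few rounds and still communicate, on every input, nearly as little as algorithms with unlimited interaction?*

**The Coordinator Model and Previous Work.** There are $s\ge2$ sites, each linked to a coordinator. In one round the coordinator writes to any subset of the sites, and those sites reply. Messages are nonempty and self-delimiting. A reply depends only on the site's input, its own conversation so far, and the random coins; in particular, sites have no global clock. We write $\mathrm{cost}_\Pi(I)$ for the expected number of bits sent by protocol $\Pi$ on input $I$. A protocol has *zero error* if it is correct with probability $1$ on every input.

The closest work is that of Zhang and Zhang [17]. For $n$ points in the plane with $k$ skyline points, they give algorithms that send $O(sk)$ points in $\lceil k/2\rceil$ rounds, and $O(sk(n/s)^{1/\lceil r/2\rceil})$ points in $r\ge3$ rounds. They prove that $\Omega(sk)$ bits are needed in the worst case, and they leave higher dimensions open. They also identify one easy family of inputs: if the sites hold consecutive ranges of one coordinate, then $O(k+s)$ points and two rounds are enough.

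Many heuristics try to exploit easy inputs by choosing different filter points for different sites; see [18] and the survey [11]. Random sampling gives worst-case guarantees for multi-pass streaming skylines [7] and for distributed linear programming [2].

Instance optimality was introduced by Fagin, Lotem and Naor [10] for algorithms that access sorted lists. Related guarantees are known for operations on sorted sets [8] and for maxima in two and three dimensions [1]. Those results count accesses or comparisons and do not bound rounds. Our competitors may send arbitrary messages. For general communication problems one cannot hope to remove their rounds cheaply, as pointer chasing shows [15].

**The Skyline Problem.** A *point* is a vector of $[M]^d$ labelled with the index of a site. Let $U_i=[M]^d\times\{i\}$, $U=\bigcup_iU_i$ and $N=|U|$, so a point takes $O(\log N)$ bits. We say that $p$ *dominates* $q$, written $p\succeq q$, if $p=q$, or if their vectors differ and that of $p$ is at least as large in every coordinate. A set $H$ dominates a set $A$ if every point of $A$ is dominated by some point of $H$.

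An input is $I=(S_1,\dots,S_s)$ with arbitrary $S_i\subseteq U_i$. Let $S=\bigcup_iS_i$. The coordinator must output
$$K=sk(S)=\{p\in S:\text{ no other point of }S\text{ dominates }p\}.$$
This is the horizontal partition of [17] in $d$ dimensions, with two conventions. The output names the site of each skyline point, and copies of a skyline vector at different sites are all reported. Our proofs use these conventions, and they apply to competing protocols as well.

Let $n=|S|$ and $k=|K|$. Let $\kappa_i$ be the size of a smallest subset of $K$ that dominates $S_i$. We call $\kappa=\sum_i\kappa_i$ the *cover number* of $I$. It satisfies
$$k\le\kappa\le\min\Big\{sk,\ \sum_i|sk(S_i)|\Big\}.$$
In the example above, $\kappa=k+s-1$.

**Our Contribution.** The results are as follows. For constant $d$ and $M,s\le n^{O(1)}$, every $\log N$ is $O(\log n)$.

1. For every zero-error protocol $\Pi$ and every $r\ge1$, there is an $r$-round zero-error randomized protocol whose cost on every input $I$ is $O(rN^{12/r}\log N)\cdot(\mathrm{cost}_\Pi(I)+s)$. With $\lceil\log N\rceil$ rounds the overhead is $O(\log^2N)$. Local computation is unbounded here. This is our main result (Theorem 2), and it extends to convex hulls.

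2. An explicit zero-error algorithm uses $\lceil\log N\rceil$ rounds, $O((\kappa+s)\log^4N)$ expected bits and time polynomial in $N$. It knows neither $k$ nor $\kappa$ (Theorem 3).

3. For every input without empty sites, every bounded-error protocol sends $\Omega(\kappa/(\log n\log2k))$ expected bits on some sub-instance that has at most $\kappa$ points and no new skyline point. The number of rounds is unrestricted (Theorem 4).

4. For two sites in the plane and $M\ge6^{r+1}$, the overhead with $r$ rounds must be $\Omega(N^{1/(2r+2)}/(r^3\log N))$ (Theorem 5). Together with the first result, this shows that $\Theta(\log N/\log\log N)$ is the right number of rounds for polylogarithmic overhead. This last bound uses a standard argument.

The algorithms are in Section 2 and the lower bounds in Section 3.

**Preliminaries.** We write $[n]=\{1,\dots,n\}$, and logarithms are binary. We use the inequalities of Fano and Pinsker, and the fact that the entropy of a prefix-free encoding is at most its expected length. An $\mathrm{Exp}(1)$ variable $\theta$ has $\Pr[\theta>y]=e^{-y}$. Given $\theta>y$, the excess $\theta-y$ is again $\mathrm{Exp}(1)$.

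## 2. Algorithms

We do not simulate the competing protocol. Instead we treat its conversation with a site as a short certificate about that site's data, and show how to learn certificates that are about as good in few rounds.

Two ingredients are classical. The first is to find a maximum by examining candidates in decreasing order of their upper bounds [13, 10]; see [9] for a version with parallel queries. The second is Occam's razor [4]: a short hypothesis that is right on a random sample is right on most of the population. We apply it repeatedly, in the spirit of Clarkson's algorithms [6].

The difficulty is that one maximum may take up to $s$ examinations, and their number is not known in advance. We handle this with random probing depths and a square-root potential.

### 2.1 Rankings and Statements

A *ranking* $x$ is a linear order $<_x$ on $U$. We add a symbol $\bot$ below all points. Let $\mathrm{top}_x(A)$ be the highest point of $A$, with $\mathrm{top}_x(\emptyset)=\bot$. The *winner* of $x$ is $\phi(x)=\mathrm{top}_x(S)$.

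For a publicly known set $X$ of rankings, the *winner problem* asks for the set of points that win some $x\in X$. This output determines every $\phi(x)$, namely as its highest point under $x$. Our treatment of winner problems needs no geometry: $U$ may be any disjoint union $U_1\cup\dots\cup U_s$, and $N$ any upper bound on $|U|$, $|X|$ and $s$.

**Lemma 1.** *The skyline problem is a winner problem with at most $N$ rankings, in each of which $p\succeq q$ implies $p\ge_xq$.*

*Proof.* For each $z\in U$ take the ranking that puts the points dominating $z$ above all others, and orders each of the two groups lexicographically by vector and then by site. If $p\succeq q$ and $p\neq q$, then $p$ is lexicographically larger than $q$, and by transitivity it is not in a lower group. Hence every winner is a skyline point. Conversely, a skyline point $z$ is the only point of $S$ that dominates $z$, so it wins its own ranking. ∎

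A *statement* of site $i$ is a nonempty bit string $\sigma$ with a publicly agreed meaning, which is a family $\mathcal A_i(\sigma)$ of subsets of $U_i$. The statement is *true* if $S_i\in\mathcal A_i(\sigma)$. It is *sufficient* if it is true and replacing $S_i$ by any member of $\mathcal A_i(\sigma)$, with the other sites unchanged, preserves the correct output.

A true statement confines $\mathrm{top}_x(S_i)$ between
$$\mathrm{lo}(\sigma,x)=\min_{A\in\mathcal A_i(\sigma)}\mathrm{top}_x(A)\quad\text{and}\quad\mathrm{hi}(\sigma,x)=\max_{A\in\mathcal A_i(\sigma)}\mathrm{top}_x(A),$$
where the minimum and maximum refer to $<_x$. We say that $\sigma$ *clears* $x$ if
$$\mathrm{hi}(\sigma,x)<_x\phi(x)\quad\text{or}\quad\mathrm{lo}(\sigma,x)=\mathrm{hi}(\sigma,x).$$
A site that is told $\phi(x)$ can check this condition.

**Lemma 2.** *A sufficient statement clears every ranking in $X$.*

*Proof.* Let $A\in\mathcal A_i(\sigma)$. Replacing $S_i$ by $A$ preserves $\phi(x)$, so $\mathrm{top}_x(A)\le_x\phi(x)$. If $\phi(x)=\bot$, equality holds. If $\phi(x)\in U_i$, equality holds because no other site can hold $\phi(x)$. In both cases $\mathrm{lo}=\mathrm{hi}$. Otherwise $\phi(x)$ belongs to another site, and the inequality is strict for every $A$. ∎

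The coordinator maintains bounds $l_i(x)\le_x\mathrm{top}_x(S_i)\le_xu_i(x)$. Site $i$ is *uncertain* for $x$ if $l_i(x)\ne u_i(x)$. It is *bad* for $x$ if it is uncertain and $u_i(x)\ge_x\phi(x)$. The coordinator knows which sites are uncertain, but in general not which are bad.

To *probe $x$ to depth $L$*, the coordinator sorts the uncertain sites by decreasing $u_i(x)$. It asks the first $L$ of them (all of them, if there are fewer) for $\mathrm{top}_x(S_i)$. Let $p$ be the highest of the replies and of the values of the sites that are not uncertain, with $p=\bot$ if there are none. The probe *succeeds* if $u_i(x)<_xp$ for every uncertain site that was not asked.

**Lemma 3.** *The probe succeeds if and only if at most $L$ sites are bad for $x$. In that case $p=\phi(x)$.*

*Proof.* If the probe succeeds, every unasked uncertain site has its top point below $p$. So $p=\phi(x)$, and no unasked site is bad.

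Conversely, the bad sites form a prefix of the sorted list. If there are at most $L$ of them, every unasked uncertain site has $u_i(x)<_x\phi(x)$. None of these sites holds the winner, so $p=\phi(x)$ and the probe succeeds. ∎

### 2.2 A Communication-Round Tradeoff

A *reply rule* for site $i$ is a deterministic map. It takes $S_i$ and a set $Q\subseteq X$ of rankings together with their winners, and returns a true statement that clears every $x\in Q$.

**Theorem 1.** *Fix a winner problem, a reply rule for each site, and $r\ge1$. Algorithm 1 has zero error and uses at most $r$ rounds. Suppose that on input $I$ the rule of site $i$ returns at most $c_i$ bits for every $Q$, and let $C=\sum_ic_i$. Then the expected communication on $I$ is*
$$O\big(rN^{12/r}\log N\cdot C\big).$$
*The algorithm does not need to know the integers $c_i$.*

Statements are nonempty, so $C\ge s$. The parameters are
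$$T=\lceil r/2\rceil-1,\qquad\alpha=2N^{3/r},\qquad\tau_t=\alpha^t\sqrt s/N.$$
Since $\alpha^{T+1}\ge N^{3/2}$ and $N\ge s$, we have $\tau_{T+1}\ge s$.

---

**Algorithm 1: Probing and Learning**

1. For every $x\in X$, the coordinator draws an independent $\theta_x\sim\mathrm{Exp}(1)$ and marks $x$ *open*. It sets $l_i(x)\gets\bot$ and $u_i(x)\gets\mathrm{top}_x(U_i)$ for all $i$.
2. **For** $t=1,\dots,T+1$:
   - (a) The coordinator closes every open $x$ whose probe of depth $0$ succeeds. This needs no communication.
   - (b) In one round it probes every open $x$, to depth $\lfloor(\tau_t/\theta_x)^2\rfloor$ if $t\le T$ and to depth $s$ if $t=T+1$. It closes the set $R_t$ of rankings whose probes succeed.
   - (c) If $t\le T$, it uses one more round. It sends each site $i$ the set $Q_i=\{x\in R_t:i\text{ is bad for }x\}$, with the winners. Site $i$ applies its reply rule and returns a statement $\sigma_i$. For all $x$ and $i$, the coordinator sets $l_i(x)\gets\max\{l_i(x),\mathrm{lo}(\sigma_i,x)\}$ and $u_i(x)\gets\min\{u_i(x),\mathrm{hi}(\sigma_i,x)\}$.
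3. The coordinator outputs the points found as winners.

---

We call one iteration of the loop a *step*. In each step the coordinator finds the winners of a random sample of the open rankings, favoring those with few bad sites. Each site sees the sampled rankings for which it was bad, and answers with a short statement that clears them. That statement then clears many rankings outside the sample as well.

Two details matter. The variables $\theta_x$ are drawn only once, so a ranking that is probed deeply has already survived a somewhat shallower probe. Also, only statements change the bounds $l_i$ and $u_i$. The replies to failed probes are discarded.

**Correctness.** All statements are true, so the bounds remain valid. By Lemma 3, a ranking is closed only when its winner is known, and at that time the coordinator can identify its bad sites. A probe of depth $s$ always succeeds, so every ranking is closed at the end. The number of rounds is $2T+1\le r$.

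**Communication cost.** Fix the input. Let $X_t$ be the set of rankings that are open after part (a) of step $t$. For $x\in X_t$, let $m_t(x)\ge1$ be its number of bad sites at that time, and put
$$\lambda_t(x)=\tau_t\big/\sqrt{m_t(x)},\qquad\lambda_0(x)=0.$$
By Lemma 3, for $t\le T$ and $x\in X_t$,
$$x\in R_t\iff\theta_x\le\lambda_t(x).\tag{1}$$
A site that is not bad for $x$ never becomes bad again. Since $\alpha\ge2$, this gives
$$\lambda_t(x)\ge2\lambda_{t-1}(x).\tag{2}$$
Let $\mathcal H_t=(R_1,\dots,R_{t-1})$. Reply rules are deterministic, so $\mathcal H_t$ determines all statements sent before step $t$. It therefore determines $X_j$ and the bad sites of step $j$ for every $j\le t$.

**Lemma 4.** *Given $\mathcal H_t$, the variables $\theta_x-\lambda_{t-1}(x)$ for $x\in X_t$ are independent and $\mathrm{Exp}(1)$.*

*Proof.* Fix a value of $\mathcal H_t$. By (1), the event that it occurs is the intersection, over $j<t$ and $x\in X_j$, of the conditions $\theta_x\le\lambda_j(x)$ for $x\in R_j$ and $\theta_x>\lambda_j(x)$ for $x\notin R_j$. The thresholds are now constants, and each condition involves one variable. For $x\in X_t$, by (2), the conditions amount to $\theta_x>\lambda_{t-1}(x)$. The claim follows from memorylessness. ∎

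The next lemma bounds the weight of the bad pairs that survive a step. Define
$$\Psi_t=\sum_{x\in X_{t+1}}\lambda_t(x)\,m_{t+1}(x).$$

**Lemma 5.** *For $t\le T$ we have $\mathbf E[\Psi_t]\le5C$.*

*Proof.* Condition on $\mathcal H_t$ and fix a site $i$. For a true statement $\sigma$, let $Y(\sigma)$ be the set of $x\in X_t$ for which $i$ is bad and which $\sigma$ does not clear. Let $W(\sigma)=\sum_{x\in Y(\sigma)}\lambda_t(x)$.

The site can send $\sigma$ only if $Y(\sigma)\cap R_t=\emptyset$. By (1), (2) and Lemma 4, this has probability
$$\prod_{x\in Y(\sigma)}e^{-(\lambda_t(x)-\lambda_{t-1}(x))}\le e^{-W(\sigma)/2}.$$
There are fewer than $2^{c_i+1}$ statements of at most $c_i$ bits. By the union bound, the statement $\sigma_i$ actually sent satisfies $\Pr[W(\sigma_i)>y]\le2^{c_i+1}e^{-y/2}$. Hence
$$\mathbf E[W(\sigma_i)]\le\int_0^\infty\min\{1,2^{c_i+1}e^{-y/2}\}\,dy=2(c_i+1)\ln2+2\le5c_i.$$
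If $i$ is still bad for $x\in X_{t+1}$, then $x\in Y(\sigma_i)$. Summing over the sites proves the lemma. ∎

Our potential is
$$\Phi_t=\sum_{x\in X_t}\tau_t\sqrt{m_t(x)}=\sum_{x\in X_t}\lambda_t(x)\,m_t(x).$$

**Lemma 6.** *For $t\le T+1$ we have $\mathbf E[\Phi_t]\le5\alpha^2C$.*

*Proof.* Initially $\Phi_1\le N\tau_1\sqrt s=\alpha s\le\alpha C$. For the induction step, use $\lambda_t(x)^2m_t(x)=\tau_t^2$ and the Cauchy–Schwarz inequality:
$$\Phi_{t+1}=\alpha\sum_{x\in X_{t+1}}\sqrt{\lambda_t(x)m_{t+1}(x)}\,\sqrt{\lambda_t(x)m_t(x)}\le\alpha\sqrt{\Psi_t\Phi_t}.$$
A second application, together with Lemma 5, gives
$$\mathbf E[\Phi_{t+1}]\le\alpha\sqrt{\mathbf E[\Psi_t]\,\mathbf E[\Phi_t]}\le\alpha\sqrt{5C\cdot5\alpha^2C}=5\alpha^2C.\qquad∎$$

*Proof of Theorem 1.* We first count the requests for values $\mathrm{top}_x(S_i)$ in each step.

- If $t=1\le T$, the depth for $x$ is at least $\ell$ with probability at most $\tau_1/\sqrt\ell$. The expected number of requests is at most $N\sum_{\ell=1}^s\tau_1/\sqrt\ell\le2\alpha s$.

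- If $2\le t\le T$, condition on $\mathcal H_t$ and take $x\in X_t$. By Lemma 4, $\theta_x$ exceeds $\lambda_{t-1}(x)$ and has density at most $1$. The expected depth for $x$ is therefore at most
$$\int_{\lambda_{t-1}(x)}^\infty\frac{\tau_t^2}{\theta^2}\,d\theta=\frac{\tau_t^2}{\lambda_{t-1}(x)}=\alpha^2\tau_{t-1}\sqrt{m_{t-1}(x)}.$$
Since $X_t\subseteq X_{t-1}$, the expected number of requests is at most $\alpha^2\mathbf E[\Phi_{t-1}]\le5\alpha^4C$.

- If $t=T+1$, there are at most $s|X_{T+1}|\le\Phi_{T+1}$ requests, because $\tau_{T+1}\ge s$. The expectation is at most $5\alpha^2C$.

A request and its reply take $O(\log N)$ bits. Each entry of $Q_i$ also takes $O(\log N)$ bits, and corresponds to a request made to site $i$ in the same step. Statements and delimiters add $O(C)$ bits per step. The expected total is $O((T+1)\alpha^4C\log N)$, and $\alpha^4=16N^{12/r}$. ∎

### 2.3 Competing with Every Zero-Error Protocol

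**Theorem 2.** *Consider the skyline problem, or any winner problem, with unbounded local computation. Let $r\ge1$.*

*(i) For every zero-error protocol $\Pi$ there is an $r$-round zero-error protocol $\Pi^*$, using shared coins, such that on every input $I$*
$$\mathrm{cost}_{\Pi^*}(I)=O\big(rN^{12/r}\log N\big)\cdot\big(\mathrm{cost}_\Pi(I)+s\big).$$

*(ii) For every finite or countable list $\Pi_1,\Pi_2,\dots$ of correct deterministic protocols there is a single $r$-round zero-error randomized protocol $\Pi^*$ such that on every input $I$*
$$\mathrm{cost}_{\Pi^*}(I)=O\big(rN^{12/r}\log N\big)\cdot\min_j\big(\mathrm{cost}_{\Pi_j}(I)+s\log2j\big).$$

*The given protocols may use any number of rounds, and the hidden constants are absolute.*

*Proof.* We start with (ii). A statement of site $i$ is a self-delimiting encoding of an index $j$, in $O(\log2j)$ bits, followed by a conversation $\pi$ between the coordinator and site $i$. Its family consists of all $A\subseteq U_i$ such that site $i$, running $\Pi_j$ on $A$, answers the coordinator's messages in $\pi$ with exactly the replies in $\pi$. The reply rule returns a shortest true statement that clears $Q$, breaking ties lexicographically.

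Fix $j$, and let $\pi_i$ be the conversation of site $i$ when $\Pi_j$ runs on $I$. The statement $(j,\pi_i)$ is true. If $S_i$ is replaced by a member of its family, then by induction on the rounds every message of $\Pi_j$ stays the same, and so does the output. Since $\Pi_j$ is correct on both inputs, the statement is sufficient. By Lemma 2 it clears every ranking.

The reply rule is therefore well defined, and it returns at most $|\pi_i|+O(\log2j)$ bits. The lengths $|\pi_i|$ sum to $\mathrm{cost}_{\Pi_j}(I)$. Theorem 1 now gives the bound for each $j$.

For (i), there are finitely many inputs, so almost every setting of the coins of $\Pi$ gives a deterministic protocol that is correct on all of them. Draw that setting with shared coins, apply (ii) to the one-element list, and take expectations. ∎

Some charge for the index $j$ is unavoidable in (ii), because each input is answered with $O(s)$ bits by a protocol that has it hard-wired. Competing with a list by interleaving its members is an old idea of Levin (see [1]), but interleaving does not reduce the number of rounds.

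**Convex hulls.** Suppose the coordinator must report all points whose vectors are vertices of the convex hull of the data. For each linear function that is injective on $[M]^d$ and each site $j$, rank the points by function value. Break ties by putting site $j$ highest and ordering the other sites by index. The winners are exactly the required points.

The order of the vectors depends only on a cell in an arrangement of fewer than $N^2$ hyperplanes in $\mathbb R^d$. So there are at most $sN^{2d}\le N^{2d+1}$ rankings, and Theorem 2 holds for convex hulls with $N^{2d+1}$ in place of $N$.

### 2.4 An Algorithm with an Explicit Bound

We return to skylines and the rankings of Lemma 1. A statement of site $i$ is now a set $H\subseteq U$, written with $1+|H|\lceil\log N\rceil$ bits. Its meaning is
$$\mathcal A_i(H)=\{A\subseteq U_i:\ H\cap U_i\subseteq A\text{ and }H\text{ dominates }A\}.$$
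The points of $H\setminus U_i$ need not occur in the input.

Given $Q$, call $p\in U$ *admissible* if $p\notin U_i\setminus S_i$ and $p\le_x\phi(x)$ for all $x\in Q$. The reply rule runs the greedy set cover algorithm to find a set $H$ of admissible points that dominates $S_i$.

**Correctness.** All skyline points are admissible, so such an $H$ exists. It is a true statement by the first condition of admissibility.

To see that it clears $x\in Q$, take any point $q$ of any $A\in\mathcal A_i(H)$. Some $p\in H$ dominates $q$, so $q\le_xp\le_x\phi(x)$. Thus $\mathrm{hi}(H,x)\le_x\phi(x)$. Suppose equality holds. Then either $\phi(x)=\bot$, or $q=p=\phi(x)$ for some such pair. In the second case $\phi(x)\in H\cap U_i$, so every member of the family contains $\phi(x)$. In both cases $\mathrm{lo}(H,x)=\mathrm{hi}(H,x)$.

**Communication cost.** Some $\kappa_i$ admissible points dominate $S_i$, so the greedy algorithm uses at most $\kappa_i(1+\ln N)$ points [12]. Theorem 1 applies with $C=O((\kappa+s)\log^2N)$. Using a minimum cover instead saves a factor $\log N$.

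**Running time.** We have $\mathrm{lo}(H,x)=\mathrm{top}_x(H\cap U_i)$, and $\mathrm{hi}(H,x)$ is the top point among those of $U_i$ dominated by $H$. These values, the probes and the greedy covers can all be computed by scanning $U$ and $X$ polynomially many times.

**Theorem 3.** *For every dimension $d$ and every $r\ge1$ there is an $r$-round zero-error randomized algorithm for the skyline problem whose expected communication on every input is*
$$O\big(rN^{12/r}(\kappa+s)\log^3N\big)\text{ bits}.$$
*It runs in time polynomial in $N$ and $r$, with unit cost for drawing and computing with the $\theta_x$. Without a time bound, $\log^3N$ can be replaced by $\log^2N$.*

Take $r=\lceil\log N\rceil$. Since $\kappa\le sk$, this extends the $O(sk)$ bound of [17] to every dimension, up to factors polynomial in $\log N$.

It also recovers their communication bound for sorted planar data up to such factors, without being told that the data is sorted. Indeed, suppose the sites hold increasing ranges of the first coordinate. Then $S_i$ is dominated by $K\cap S_i$ together with the highest skyline point of the later sites, so $\kappa\le k+s$.

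For constant $r$ our exponent is larger than that of [17], so their tradeoff remains better on planar inputs with $\kappa$ close to $sk$.

## 3. Lower Bounds

### 3.1 Infinite Rounds

We now show that the cover number is also a barrier for protocols that may err. Since one input can be hard-wired, a lower bound has to involve some related inputs as well. We use only inputs obtained by deleting points.

Fix an input $I$ with no empty site. Below, $K$, $k$, $n$ and $\kappa_i$ refer to $I$. A *sub-instance* is an input $(S'_1,\dots,S'_s)$ with $S'_i\subseteq S_i$. It is *light* if its skyline is contained in $K$ and $|S'_i|\le\kappa_i$ for all $i$.

Consider a protocol that succeeds with probability $0.51$ on every sub-instance. Constantly many repetitions and a majority vote reduce its error to $1/16$. We may assume that all coins are shared. Let $\Lambda$ be the largest cost of the resulting protocol on a light sub-instance.

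**Lemma 7.** $s+k=O(\Lambda)$.

*Proof.* The empty instance is light. A run on it that never contacts site $i$ is unchanged when that site holds one point, and its output is wrong on one of these two inputs. So each site is contacted with probability at least $7/8$, and $\Lambda\ge7s/8$.

Every subset of $K$ is also light, because a set of skyline points dominating $S_i$ must contain $K\cap S_i$. On a uniformly random subset, the protocol recovers its input with probability at least $15/16$. Given the coins, the sequence of replies is prefix-free and determines the output. Fano's inequality gives $\Lambda\ge15k/16-1$. ∎

We use the following form of the set disjointness lower bound. Let $\zeta$ give probability $1/2$ to $(0,0)$ and $1/4$ to each of $(0,1)$ and $(1,0)$.

**Fact 1** ([3]). *There is an absolute constant $\gamma>0$ with the following property. Suppose the transcript of a randomized two-party protocol decides, with error at most $1/16$ for all $a,b\in\{0,1\}^f$, whether $a_j=b_j=1$ for some $j$. Then its expected length under $\zeta^f$ is at least $\gamma f$.*

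The bound in [3] is on the conditional information cost. That quantity is at most the entropy of the transcript given the shared coins, and hence at most its expected length.

**Choosing Test Points.** Let $S_i^\circ$ be the set of points of $S_i$ not dominated by $K\cap S_i$. The least number of skyline points dominating $S_i^\circ$ is $\kappa_i^\circ=\kappa_i-|K\cap S_i|$. For $p\in S_i^\circ$, let $D(p)\subseteq K\setminus S_i$ be the set of skyline points that dominate $p$. For a power of two $m\le k$, we say that $p$ has *class* $m$ if $m\le|D(p)|<2m$.

For each $i$ and $m$, choose points of $S_i^\circ$ of class $m$ one at a time. Each new point $p$ must have at least $m/2$ elements of $D(p)$ that dominate no previously chosen point. Stop when no such point exists or when $\kappa_i^\circ$ points have been chosen. Call the chosen set $G_{i,m}$ and its size $g_{i,m}$.

**Lemma 8.** $\kappa_i^\circ\le(1+4\ln n)\sum_mg_{i,m}$.

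*Proof.* This is immediate if some $g_{i,m}=\kappa_i^\circ$. Otherwise consider a nonempty class $m$, and let $g=g_{i,m}\ge1$ and $D=\bigcup_{p\in G_{i,m}}D(p)$. Then $|D|\le2mg$, and every point of the class has more than $m/2$ dominators in $D$.

A uniformly random element of $D$ thus dominates any given point of the class with probability at least $1/(4g)$. By the union bound, $\lfloor4g\ln n\rfloor+1$ independent elements dominate the whole class with positive probability. Take the union of these covers over all classes. ∎

**Lemma 9.** *There is a set $V_{i,m}\subseteq G_{i,m}$ such that at least $mg_{i,m}/24$ skyline points each dominate exactly one point of $V_{i,m}$.*

*Proof.* With $g$ and $D$ as above, $|D|\ge mg/2$. For $z\in D$, let $e(z)\ge1$ be the number of points of $G_{i,m}$ that $z$ dominates. Then $\sum_ze(z)\le2mg\le4|D|$.

Keep each point of $G_{i,m}$ independently with probability $1/6$. The probability that $z$ dominates exactly one kept point is
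$$\frac{e(z)}6\Big(\frac56\Big)^{e(z)-1}\ge\frac16\Big(1-\frac{e(z)-1}6\Big).$$
The sum over $z\in D$ is at least $|D|/12\ge mg/24$. ∎

For each $m$ we define a distribution $\mu_m$ on sub-instances. Form $Z\subseteq K$ by keeping each skyline point independently with probability $1/(4m)$. Site $i$ holds $Z\cap S_i$. It also holds, independently with probability $1/2$, each point of $V_{i,m}$ that is dominated by $Z$.

The skyline of this sub-instance is $Z$, and site $i$ holds at most $|K\cap S_i|+\kappa_i^\circ=\kappa_i$ points. So the sub-instance is light.

**The Reduction.** Fix $i$ and $m$, and write $V=V_{i,m}$. Let $B_i$ be the expected number of bits on the channel of site $i$ under $\mu_m$. As in symmetrization arguments [16], one player will act as this site and the other as all remaining parties.

For $p\in V$, let $D'(p)$ consist of the elements of $D(p)$ that dominate no other point of $V$. These sets are disjoint, and their total size is at least $mg_{i,m}/24$. Put $Z_0=Z\setminus\bigcup_{p\in V}D'(p)$. Call $p$ *exposed* if no point of $Z_0$ dominates it. Since $|D(p)|<2m$, this has probability at least $1/2$.

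Let $a_p=1$ if site $i$ holds $p$, and let $b_p=1$ if no point of $Z$ dominates $p$. Both bits are $0$ otherwise. Given $Z_0$, the pairs $(a_p,b_p)$ are independent. Put
$$\eta_p=1-\Big(1-\frac1{4m}\Big)^{|D'(p)|},\qquad\text{so that}\qquad\frac{|D'(p)|}{8m}\le\eta_p\le\frac12.$$
For an exposed $p$, the pair equals $(0,1)$ with probability $1-\eta_p$, and each of $(0,0)$ and $(1,0)$ with probability $\eta_p/2$. This law is pointwise at least $\eta_p\zeta$. We can therefore generate the pair by drawing it from $\zeta$ with probability $\eta_p$, and from a residual law otherwise.

Let $F$ be the set of exposed points whose pairs are drawn from $\zeta$. Then
$$\mathbf E|F|\ge\sum_{p\in V}\frac{|D'(p)|}{16m}\ge\frac{g_{i,m}}{384}.$$

Now fix $Z_0$, $F$ and all pairs outside $F$. Given arbitrary $a,b\in\{0,1\}^F$, Alice and Bob proceed as follows.

- Alice forms the input $(Z_0\cap S_i)\cup\{p\in V:a_p=1\}$ of site $i$. Here $Z_0\cap S_i=Z\cap S_i$, because no $D(p)$ meets $S_i$.
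- Bob samples each $Z\cap D'(p)$ conditionally on $Z_0$ and $b_p$. For $p\in F$, both values of $b_p$ have positive probability. He then samples the inputs of the other sites given $Z$.
- They run the skyline protocol, and Bob announces "disjoint" exactly when its output is $Z$.

The input they construct is always a sub-instance. If no $p$ has $a_p=b_p=1$, its skyline is $Z$. Otherwise it contains a point not dominated by $Z$, so its skyline differs from $Z$. Pairs outside $F$ never equal $(1,1)$. Hence the players solve disjointness on $F$ with error at most $1/16$.

When $(a,b)\sim\zeta^F$, the constructed input follows $\mu_m$ conditioned on the fixed values. The players exchange the messages of channel $i$, one flag bit per message to signal continuation, and two final bits. Applying Fact 1 and averaging over the fixed values gives
$$2B_i+2\ge\gamma\,g_{i,m}/384.$$

For each $m$ we have $\sum_iB_i\le\Lambda$, so $\sum_ig_{i,m}=O(\Lambda+s)=O(\Lambda)$ by Lemma 7. There are at most $\log2k$ classes, and Lemmas 7 and 8 give
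$$\kappa=k+\sum_i\kappa_i^\circ=O(\Lambda\log n\log2k).$$
We have proved the following.

**Theorem 4.** *Let $I$ be any input, in any dimension, with no empty site. Every randomized protocol that computes the skyline with probability at least $0.51$ on each sub-instance of $I$ sends*
$$\Omega\Big(\frac{\kappa}{\log n\,\log2k}\Big)$$
*bits in expectation on some light sub-instance. The protocol may depend on $I$ and may use any number of rounds.*

### 3.2 Bounded Rounds

Finally we show that an overhead of the form $N^{\Omega(1/r)}$ is necessary. The proof is the usual round-by-round analysis of pointer chasing [15], applied to a nested point set. Recursive geometric instances were used for a similar purpose in [2]. We give the details for completeness.

**The Reduction.** Let $s=d=2$, $M\ge6^{r+1}$ and $w=\lfloor M^{1/(r+1)}\rfloor-2\ge4$. Take the complete $w$-ary tree of depth $r+1$. Assign to each node $v$ an integer interval $[a_v,b_v]\subseteq[M]$, so that the intervals of its children are disjoint and lie strictly between $a_v$ and $b_v$. This is possible because $(w+2)^{r+1}\le M$.

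Each internal node points to an independent uniformly random child. Let $v_0,\dots,v_{r+1}$ be the resulting path from the root, and let $P_j$ denote the pointers of all nodes of depth $j-1$. Site 1 holds $P_j$ for odd $j$, and site 2 holds it for even $j$. For a pointer from $v$ to $c$, its holder creates the points
$$(a_c,\ M+1-a_v)\qquad\text{and}\qquad(b_v,\ M+1-b_c).$$
The first dominates all points created in the subtrees of the left siblings of $c$. The second does the same for the right siblings. The $2r+2$ points created along the path are pairwise incomparable. They therefore form the skyline, and they reveal $v_{r+1}$.

These inputs cost $O(r\log N)$ bits with enough rounds. As in [17], the coordinator repeatedly collects each site's lexicographically largest remaining point and announces the larger one. The sites then delete what it dominates.

**Theorem 5.** *Let $s=d=2$, $r\ge1$ and $M\ge6^{r+1}$. A correct deterministic protocol sends $O(r\log N)$ bits on each of the inputs above. Every $r$-round protocol with success probability at least $0.51$ sends $\Omega(N^{1/(2r+2)}/r^2)$ bits in expectation on one of them.*

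*Proof.* It remains to prove the lower bound. First take a deterministic protocol of expected cost $B$ on the random input. Let $\pi_j$ be the transcript of the first $j$ rounds, and let $P_{-j}$ be all pointers other than $P_j$. Let $\delta_j$ be the expected total variation distance between the law of $v_j$ given $(\pi_{j-1},P_{-j})$ and the uniform law on the children of $v_{j-1}$. Then $\delta_1=0$. We claim that for $j\le r$,
$$\delta_{j+1}\le\delta_j+\sqrt{B/w}.$$

Let $E$ consist of all pointers outside $P_j$ and $P_{j+1}$, the transcript $\pi_{j-1}$, and the round-$j$ reply of the holder of $P_{j+1}$. Consistency with these messages is a separate condition on each site's input, so $P_j$ and $P_{j+1}$ are independent given $E$. Also, $E$ is a function of $(\pi_{j-1},P_{-j})$. By convexity, the law of $v_j$ given $E$ is at expected distance at most $\delta_j$ from uniform.

For a node $c$ of depth $j$, let $\epsilon_c$ be the distance from uniform of its pointer given $E$. The pointers are independent a priori, and the mutual information between $P_{j+1}$ and $E$ is at most $B$. Pinsker's inequality gives $\sum_c\mathbf E[\epsilon_c^2]\le B$. So the average of $\epsilon_c$ over the $w$ children of $v_{j-1}$ has expectation at most $\sqrt{B/w}$.

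The pairs $(E,P_j)$ and $(\pi_j,P_{-(j+1)})$ determine each other. By conditional independence, $\delta_{j+1}=\mathbf E[\epsilon_{v_j}]$. Since $0\le\epsilon_c\le1$, this is at most $\delta_j+\sqrt{B/w}$, as claimed.

The output is a function of $\pi_r$. It therefore identifies $v_{r+1}$ with probability at most $1/w+\delta_{r+1}\le1/4+r\sqrt{B/w}$. By concavity, the same bound holds for randomized protocols of expected cost $B$. Success probability $0.51$ forces $B\ge w/(16r^2)$, and $w=\Omega(N^{1/(2r+2)})$ because $N=2M^2$. ∎

An overhead polylogarithmic in $N$ thus requires $r=\Omega(\log N/\log\log N)$. Theorem 2 attains such an overhead with $r=\lceil\log N/\log\log N\rceil$.

## 4. Conclusion

For skylines of site-labelled grid points, $O(\log N)$ rounds suffice to match any zero-error protocol on every input, up to an additive $s$ and a factor $O(\log^2N)$ in expected communication. The cover number gives an explicit bound that can be met, up to polylogarithmic factors, in time polynomial in $N$. Bounded-error protocols cannot substantially beat it on all light sub-instances of an input.

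Several questions remain. We have not determined the best constant in the exponent of $N^{O(1/r)}$. Our round bound grows linearly with the dimension and our running time exponentially, and it would be useful to remove either dependence. The algorithms have also not been evaluated experimentally.
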